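# Parsers in Dependent Lambek Calculus Without Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schaefer, Varner, Azevedo de Amorim and New proved that every regular expression has a sound and complete parser in Dependent Lambek Calculus (Lambek$^D$). Their proof verifies Thompson's construction, determinization and a parser for deterministic automata, all in a non-commutative linear type theory. We give a proof that needs none of the three. Inside the calculus, a regular expression is isomorphic to the sum of the yields of its parse trees. One instance of this fact says that the type of strings is the sum of all words, and a parser is obtained by splitting that sum in two. The same argument gives a parser for every context-free grammar and recovers the equivalences between regular expressions and finite automata.

## 1 Introduction

A correct parser returns only parse trees of its actual input, and rejects only inputs that have no parse tree. Dependent Lambek Calculus [1], which extends Lambek's syntactic calculus [8], expresses both requirements as types. Grammars are linear types. A *parser* for $A$ consists of a linear type $A_\neg$ and two terms

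$$\uparrow(\mathsf{String}\multimap A\oplus A_\neg),\qquad \uparrow(A\mathbin{\&}A_\neg\multimap 0).$$

The first accepts or rejects the input. The second shows that no input admits both outcomes. The central result proved in the calculus is the following [1, Corollary 4.12].

**Theorem 1.1.** *Over any finite alphabet, every regular expression has a parser in Lambek$^D$.*

The only earlier proof we know is the original one, which has three stages. It builds an isomorphism between the expression and the traces of its Thompson automaton. It translates these traces to and from those of the powerset automaton, which involves $\varepsilon$-closures and a rule for choosing among traces. Finally, it proves by induction on linear data that deterministic traces form a retract of $\mathsf{String}$.

In ordinary type theory, one can decide whether a word matches an expression simply by trying its factorizations. This does not by itself prove Theorem 1.1. Linear terms cannot occur in types, so there is no direct way to speak of the word underlying a linear parse, or to refute the parse using a fact about that word. We remove this obstacle with one lemma, which presents each regular expression as a sum of words indexed by non-linear data. Its only recursive step of any substance is a definition by recursion on a list.

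We contribute:

- A proof of Theorem 1.1 from three short lemmas (4.2, 4.3 and 4.4). It uses only the rules of the calculus and two of its three axioms.
- A parser for every context-free grammar, including ambiguous and left-recursive ones. The two context-free examples of [1] are instances.
- Derivations, by the same method, of the equivalences with finite automata and with the Dyck automaton proved in [1].

Section 2 illustrates the idea, and Section 3 states the rules we need. The proof of Theorem 1.1 runs from the start of Section 4 to the end of Section 4.1. The rest of Section 4 contains the extensions. Section 5 interprets the construction in the standard model, and Section 6 discusses related and future work.

## 2 Reification by Example

For a word $w$, let $\lceil w\rceil$ be the tensor product of its letters. Consider the expression

$$R=(\texttt{'a'}\oplus I)^*\otimes\texttt{'b'}.$$

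A parse tree of $R$ records which alternative was taken at each iteration, so it amounts to a list $l$ of Booleans. It spells the word $a^{k(l)}b$, where $k(l)$ counts the uses of the first alternative. Lemma 4.2 makes this description available inside the calculus:

$$R\;\cong\bigoplus_{l:\mathsf{List}\,\mathsf{Bool}}\lceil a^{k(l)}b\rceil .$$

Since $\mathsf{String}$ is itself a Kleene star, the same lemma gives $\mathsf{String}\cong\bigoplus_w\lceil w\rceil$.

Parsing is now a change of index. If $w$ has the form $a^kb$, we send the summand $\lceil w\rceil$ to a summand of $R$ with the same word. The remaining summands make up $R_\neg$. Although each accepted word has infinitely many parse trees, we only have to name one of them, and that is a non-linear task.

## 3 Syntax and Typing

We recall the part of Lambek$^D$ that we use [1, §3], expressing its $\beta\eta$ laws as universal properties. All linear types and index types below are small.

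### 3.1 Non-linear Typing

The non-linear fragment is extensional dependent type theory with $\Pi$, $\Sigma$, equality, finite types and natural numbers. It has a universe $U$ of non-linear types and a universe $L$ of linear types. Sums and lists are definable.

Fix a finite alphabet $\Sigma$ and put $\mathsf{Word}=\mathsf{List}\,\Sigma$. All our reasoning about words and trees is constructive and takes place in this fragment. In particular, "if and only if" means that there are functions in both directions.

### 3.2 Linear Typing

A *map* $A\to B$ is a linear term $a:A\vdash e:B$, or equivalently an element of the non-linear type $\uparrow(A\multimap B)$. Maps may therefore be defined by non-linear recursion. By equality reflection, they may also be proved equal by non-linear induction.

Isomorphic types, written $A\cong B$, are called *strongly equivalent*. Types with maps in both directions are *weakly equivalent*.

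*Tensor.* The operation $\otimes$ is a bifunctor. Up to isomorphism it is associative with unit $I$.

*Sums.* The type $\bigoplus_{x:X}A_x$ is a coproduct: a map $h$ out of it is the same thing as its family of components $h\circ\sigma_x$. Sums can be eliminated at any position of a linear context. Hence $(\bigoplus_xA_x)\otimes(\bigoplus_zB_z)$ is a coproduct of the types $A_x\otimes B_z$, with injections $\sigma_x\otimes\sigma_z$. The empty sum is $0$, and $\oplus$ is the sum over $\mathsf{Bool}$.

*Products and equalizers.* The type $A\mathbin{\&}B$ is a product with projections $\pi_1,\pi_2$. There is a unique map $!:A\to\top$. If $f\circ h=g\circ h$, then $h$ factors through the equalizer type $\mathrm{Eq}(f,g)$.

*Inductive types.* Inductive families of linear types are initial algebras. In particular, $A^*$ is initial among types $C$ equipped with maps $\nu:I\to C$ and $\kappa:A\otimes C\to C$.

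These properties imply that $\otimes$, $\bigoplus$, $\&$ and $(-)^*$ respect isomorphism.

### 3.3 Strings and Axioms

Each letter $c$ has a linear type $\texttt{'c'}$. A *regular expression* is a type built from $0$, $I$ and the letters using $\oplus$, $\otimes$ and $(-)^*$. The type $\mathsf{String}$ is $(\bigoplus_{c:\Sigma}\texttt{'c'})^*$. We use Axioms 3.3 and 3.4 of [1], but not its distributivity axiom.

**Axiom D.** For a sum $\bigoplus_xA_x$ and indices $x\ne x'$, there is a map $\mathrm{Eq}(\sigma_x\circ\pi_1,\ \sigma_{x'}\circ\pi_2)\to0$. The two maps being equalized have domain $A_x\mathbin{\&}A_{x'}$.

**Axiom S.** There is a map $\mathsf{read}:\top\to\mathsf{String}$ with $\mathsf{read}\circ{!}=\mathrm{id}_{\mathsf{String}}$.

## 4 Formal Grammar Theory by Reification

Define $\lceil\varepsilon\rceil=I$ and $\lceil cw\rceil=\texttt{'c'}\otimes\lceil w\rceil$. Recursion on $u$ gives isomorphisms

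$$m_{u,v}:\lceil u\rceil\otimes\lceil v\rceil\cong\lceil uv\rceil .$$

For the empty word, take the unit isomorphism. For $cu$, reassociate and apply $\mathrm{id}\otimes m_{u,v}$. We need no property of $m$ other than invertibility, and we omit its subscripts.

**Definition 4.1.** A *forest* is a non-linear type $T$ with a *yield* function $y:T\to\mathsf{Word}$. Its *reification* is the linear type

$$\langle T\rangle=\bigoplus_{t:T}\lceil y(t)\rceil .$$

We write $w\in T$ for the type $\sum_{t:T}(y(t)=w)$. The forest is *decidable* if there is a function taking each word $w$ to an element of $(w\in T)+\neg(w\in T)$.

A yield-preserving function $f:S\to T$ induces a map $\langle f\rangle:\langle S\rangle\to\langle T\rangle$, defined by $\langle f\rangle\circ\sigma_s=\sigma_{f(s)}$. This is well typed by equality reflection. It respects identities and composition, so yield-preserving bijections induce isomorphisms.

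Let $\emptyset$ be the empty forest, and let $\{w\}$ be the one-element forest with yield $w$. The forest $S+T$ inherits its yields from $S$ and $T$. In $S\times T$ and $\mathsf{List}\,S$, the yield of a pair or list is the concatenation of the yields of its entries. We regard $\mathsf{Word}$, and any subtype of it, as a forest in which each word is its own yield.

**Lemma 4.2 (Reification).** *For all forests $S,T$ and letters $c$,*

$$\langle\emptyset\rangle\cong0,\qquad\langle\{\varepsilon\}\rangle\cong I,\qquad\langle\{c\}\rangle\cong\texttt{'c'},$$

$$\langle S+T\rangle\cong\langle S\rangle\oplus\langle T\rangle,\qquad\langle S\times T\rangle\cong\langle S\rangle\otimes\langle T\rangle,\qquad\langle\mathsf{List}\,S\rangle\cong\langle S\rangle^* .$$

*In particular, $\langle\mathsf{Word}\rangle\cong\mathsf{String}$.*

*Proof.* The first three cases are sums with no summand or one summand, and $\lceil c\rceil=\texttt{'c'}\otimes I\cong\texttt{'c'}$. For $S+T$, both sides are coproducts of the same family. For $S\times T$, the right side is a coproduct of the types $\lceil y(s)\rceil\otimes\lceil y(t)\rceil$, which $m$ identifies with the summands of the left side.

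For the star, we show that $\langle\mathsf{List}\,S\rangle$ is an initial algebra. Its structure maps are $\mathsf{nil}=\sigma_{[\,]}$ and the map $\mathsf{cons}$ with components

$$\mathsf{cons}\circ(\sigma_s\otimes\sigma_l)=\sigma_{s::l}\circ m .$$

Let $(C,\nu,\kappa)$ be any algebra. A map $h:\langle\mathsf{List}\,S\rangle\to C$ is a family of maps $h_l=h\circ\sigma_l$. It is a homomorphism when $h\circ\mathsf{nil}=\nu$ and $h\circ\mathsf{cons}=\kappa\circ(\mathrm{id}\otimes h)$. Componentwise, these conditions read

$$h_{[\,]}=\nu,\qquad h_{s::l}=\kappa\circ(\sigma_s\otimes h_l)\circ m^{-1}.$$

These equations define $h_l$ by recursion on $l$, so they have exactly one solution. Thus $\langle\mathsf{List}\,S\rangle$ is initial, and hence isomorphic to $\langle S\rangle^*$.

Finally, take $S=\Sigma$, with each letter yielding itself. Then $\langle S\rangle\cong\bigoplus_c\texttt{'c'}$, and $\mathsf{List}\,S$ is the forest $\mathsf{Word}$. ∎

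A decision procedure splits $\mathsf{Word}$ in two, and so it splits $\mathsf{String}$ in two.

**Lemma 4.3 (Splitting).** *If $A\cong\langle T\rangle$ and $T$ is decidable, then $A$ has a parser.*

*Proof.* Let $d:\mathsf{Word}\to\mathsf{Bool}$ record the outcome of the decision procedure. Put

$$Y=\{w\mid d(w)=\mathsf{true}\},\qquad N=\{w\mid d(w)=\mathsf{false}\}.$$

The bijection between $\mathsf{Word}$ and $Y+N$ preserves yields, so Lemma 4.2 gives

$$\mathsf{String}\cong\langle Y\rangle\oplus\langle N\rangle.\tag{1}$$

By Axiom S, every map $f$ into $\mathsf{String}$ satisfies $f=\mathsf{read}\circ{!}\circ f=\mathsf{read}\circ{!}$. Any two parallel maps into the sum in (1) are therefore equal. In particular, $\sigma_{\mathsf{true}}\circ\pi_1=\sigma_{\mathsf{false}}\circ\pi_2$, so the identity of $\langle Y\rangle\mathbin{\&}\langle N\rangle$ factors through their equalizer. Axiom D then gives a map

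$$\langle Y\rangle\mathbin{\&}\langle N\rangle\to0.\tag{2}$$

The decision procedure supplies a tree for each word of $Y$, and the yield of every tree lies in $Y$. These are yield-preserving functions $Y\to T$ and $T\to Y$, which induce maps $\langle Y\rangle\to A$ and $A\to\langle Y\rangle$. Take $A_\neg=\langle N\rangle$. Composing the first map with (1) gives $\mathsf{String}\to A\oplus A_\neg$. Composing the second with (2) gives $A\mathbin{\&}A_\neg\to0$. ∎

### 4.1 Regular Expressions

What remains involves no linear types.

**Lemma 4.4.** *The forests $\emptyset$ and $\{u\}$ are decidable. If $S$ and $T$ are decidable, then so are $S+T$, $S\times T$ and $\mathsf{List}\,S$.*

*Proof.* No word belongs to $\emptyset$. Membership in $\{u\}$ is equality of words, which is decidable because $\Sigma$ is finite.

We have $w\in S+T$ if and only if $w\in S$ or $w\in T$. We have $w\in S\times T$ if and only if one of the finitely many factorizations $w=uv$ has $u\in S$ and $v\in T$.

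The empty word belongs to $\mathsf{List}\,S$. A non-empty word $w$ belongs to it if and only if

$$w=uv\quad\text{for some }u\neq\varepsilon\text{ and }v\text{ with }u\in S,\ v\in\mathsf{List}\,S .$$

Given such a factorization, prepend the tree for $u$ to the list for $v$. Conversely, a list with yield $w$ has a first entry whose yield is non-empty. Take that yield as $u$, and the yield of the later entries as $v$. Since $v$ is shorter than $w$, this criterion decides membership by strong induction on length. ∎

*Proof of Theorem 1.1.* Given a regular expression $R$, form a forest $T_R$ by replacing

$$0,\quad I,\quad\texttt{'c'},\quad\oplus,\quad\otimes,\quad(-)^*\qquad\text{with}\qquad\emptyset,\quad\{\varepsilon\},\quad\{c\},\quad+,\quad\times,\quad\mathsf{List}.$$

By induction on $R$, Lemma 4.2 gives $R\cong\langle T_R\rangle$ and Lemma 4.4 shows that $T_R$ is decidable. Apply Lemma 4.3. ∎

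### 4.2 Context-free Grammars

The argument for the star works for trees as well as lists. A *system of productions* has a type $X$ of non-terminals and, for each $x:X$, a type of productions $p:x\Rightarrow s_1\cdots s_k$. Each symbol $s_i$ is a letter or a non-terminal. The system is a *context-free grammar* when it has finitely many non-terminals and productions.

A system defines an inductive family of linear types $G_x$. It has one constructor $G_{s_1}\otimes\cdots\otimes G_{s_k}\to G_x$ for each production, where $G_c=\texttt{'c'}$ for a letter $c$. This is how grammars are encoded in [1].

A system also defines forests $T_x$ of derivation trees $p(t_1,\dots,t_k)$. Here $t_i:T_{s_i}$, $T_c=\{c\}$, and yields are concatenated. These forests are definable in the non-linear fragment by counting production nodes. Put $T_c^0=1$ and $T_c^{n+1}=T_x^0=\emptyset$, and use strong recursion on $n$ to define

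$$T_x^{n+1}=\sum_{p:x\Rightarrow s_1\cdots s_k}\ \sum_{n_1+\dots+n_k=n}\ \prod_iT_{s_i}^{n_i},\qquad T_x=\sum_nT_x^n .$$

Strong induction on $n$ then justifies structural recursion and induction on trees.

**Lemma 4.5.** *For every system of productions, $G_x\cong\langle T_x\rangle$.*

*Proof.* Identify $\langle T_c\rangle$ with $\texttt{'c'}$ by Lemma 4.2, and write $m$ also for its $k$-fold iterate. Make the family $\langle T_x\rangle$ an algebra by giving each production $p$ the structure map $\alpha_p$ with components

$$\alpha_p\circ(\sigma_{t_1}\otimes\cdots\otimes\sigma_{t_k})=\sigma_{p(t_1,\dots,t_k)}\circ m .$$

A family of maps into an algebra $(C,\kappa)$ is a homomorphism exactly when its components satisfy

$$h_{p(t_1,\dots,t_k)}=\kappa_p\circ(h_{t_1}\otimes\cdots\otimes h_{t_k})\circ m^{-1},$$

where $h_t$ for a letter leaf is the fixed isomorphism $\lceil c\rceil\cong\texttt{'c'}$. This structural recursion has exactly one solution, so the algebra is initial. ∎

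**Theorem 4.6.** *Every context-free grammar has a parser at each non-terminal.*

*Proof.* By Lemmas 4.3 and 4.5, it suffices to decide $w\in T_x$. The trees of height at most $n$ form forests given by

$$H_c^n=\{c\},\qquad H_x^0=\emptyset,\qquad H_x^{n+1}=\sum_{p:x\Rightarrow s_1\cdots s_k}H^n_{s_1}\times\cdots\times H^n_{s_k}.$$

These are decidable by Lemma 4.4.

Fix $w$, and consider the finitely many pairs $(z,u)$ of a non-terminal $z$ and a factor $u$ of $w$. Let $E_n$ consist of the pairs with $u\in H_z^n$. The sets $E_n$ form an increasing chain of decidable subsets of a finite set, so we can find $n$ with $E_n=E_{n+1}$.

We claim that $(z,y(t))\in E_n$ for every tree $t:T_z$ whose yield is a factor of $w$. The yields of the children of $t$ are also factors of $w$. By induction on $t$, each child can be replaced by a tree of height at most $n$ with the same root symbol and yield. Hence $(z,y(t))\in E_{n+1}=E_n$.

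It follows that $w\in T_x$ if and only if $w\in H_x^n$, which is decidable. ∎

This includes the Dyck grammar and the grammar of arithmetic expressions, for which [1, Theorems 4.13 and 4.14] design two separate automata.

### 4.3 Automata

The equivalences along the original route to Theorem 1.1 are of interest in their own right. They too follow from reification, because trace types are given by systems of productions.

For a non-deterministic finite automaton (NFA), the non-terminals are the states. There is a production $q\Rightarrow cq'$ for each transition labelled $c$, a production $q\Rightarrow q'$ for each $\varepsilon$-transition, and a production $q\Rightarrow\varepsilon$ for each accepting state. Derivation trees are accepting paths.

For a deterministic automaton, finite (a DFA) or not, the non-terminals are pairs $(q,b)$ of a state and a Boolean. The productions are $(q,\mathrm{acc}(q))\Rightarrow\varepsilon$ and $(q,b)\Rightarrow c\,(\delta(q,c),b)$. We call the resulting types $\mathsf{Trace}(q,b)$.

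In both cases, $\mathsf{Parse}$ denotes the type of accepting traces from the initial state.

**Corollary 4.7.**

1. *In a deterministic automaton, $\mathsf{Trace}(q,\mathsf{true})$ has a parser with negative type $\mathsf{Trace}(q,\mathsf{false})$.*
2. *Every regular expression is strongly equivalent to $\mathsf{Parse}$ for some NFA.*
3. *For every NFA there is a DFA with a weakly equivalent $\mathsf{Parse}$.*
4. *The Dyck grammar $x\Rightarrow\varepsilon\mid(x)x$ is strongly equivalent to $\mathsf{Parse}$ for the automaton that counts unmatched parentheses.*

*Proof.* By Lemma 4.5, it is enough to work with forests.

(1) Each word has exactly one run from $q$. Yield therefore identifies the accepting and rejecting runs with the accepted words $Y$ and the rejected words $N$. The maps (1) and (2) in the proof of Lemma 4.3 form the required parser.

(2) Following Thompson [13], we build a labelled graph with an entry and an exit, together with a yield-preserving bijection between $T_R$ and the paths from entry to exit. For $0$, take two vertices and no edge. For $I$ or $\texttt{'c'}$, join the two vertices by one edge labelled $\varepsilon$ or $c$. In the other cases, start with disjoint graphs for the operands and add $\varepsilon$-edges.

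- For a sum, join a new entry to both old entries, and both old exits to a new exit. A path amounts to a choice of operand and a path through it.
- For a tensor, join the first exit to the second entry. A path from the first entry to the second exit crosses this edge exactly once, so it amounts to a pair of paths.
- For a star, add one vertex that is both entry and exit, with an edge to the old entry and an edge from the old exit. Cutting a path at its visits to this vertex identifies it with a list of paths through the operand.

Make the entry initial and the exit the only accepting state.

(3) Use the subset construction [11]. Let $Q(w)$ be the set of states reached from the initial state by paths with yield $w$. Then $Q(\varepsilon)$ is the $\varepsilon$-closure of the initial state. Cutting a path at its last letter shows that $Q(wc)$ is the $\varepsilon$-closure of the $c$-successors of $Q(w)$. Closures, with witnessing paths, are computable by finite graph search.

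These formulas define a DFA on subsets that is in state $Q(w)$ after reading $w$. Let a subset be accepting when it contains an accepting state. The two automata accept the same words, which gives yield-preserving functions in both directions.

(4) The counter automaton accepts exactly the balanced words, each by one run. By induction, every Dyck tree has a balanced yield. A non-empty balanced word has exactly one factorization $(u)v$ with $u$ and $v$ balanced: the displayed closing parenthesis is where the counter first returns to zero. By induction on length, each balanced word has exactly one tree. ∎

## 5 Denotational Semantics

The model of [1, §5] interprets a linear type as a family of sets indexed by words. There $\lceil u\rceil$ has one element over $u$ and none over any other word. Thus $\langle T\rangle$ denotes the family of fibres $w\mapsto y^{-1}(w)$. The parser of Lemma 4.3 returns an element of the fibre over its input when there is one, and rejects otherwise.

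In this model, Lemma 4.2 is the familiar correspondence between indexed families and sets over a base. An isomorphism in a model need not be definable by terms, however, and Theorem 1.1 asks for terms. Section 4 accordingly works from the rules alone. We neither use nor reprove the soundness of the model.

## 6 Related and Future Work

### 6.1 Related Work

*Dependent Lambek Calculus.* The calculus, the definition of a parser, Theorem 1.1 and the statements in Corollary 4.7 are due to Schaefer et al. [1]. Several ingredients of our proof also come from that paper. Our $\langle-\rangle$ is a reindexing of their operator $\mathit{Reify}$, which they introduce in their §4.3 to encode recursively enumerable languages. The arguments for disjointness and for transferring a parser, repeated in our Lemma 4.3, are those of their Lemmas 4.7 and 4.8.

What we add is that reification provably commutes with the regular operations and with context-free recursion. This single fact does the work of both the passage from expressions to deterministic traces and the comparison of those traces with strings.

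*Parse trees as data.* The forest $T_R$ is the reading of regular expressions as types with a flattening function, due to Frisch and Cardelli [6] and developed by Henglein and Nielsen [7]. Sulzmann and Thiemann [12] extend it to context-free expressions. Melliès and Zeilberger [10] study parsing through the fibres of the yield map. The star case of Lemma 4.2 adapts the classical construction of free monoids when tensor distributes over coproducts [9, §VII.3].

*Deciding membership in type theory.* Lemma 4.4 is folklore. Closure properties of this kind appear in the Coq developments of Coquand and Siles [2] and of Doczkal, Kaiser and Smolka [3]. Firsov and Uustalu [5] certify a regular expression parser using automata, and Elliott [4] obtains one from derivatives of type-valued languages. These works use ordinary dependent types and do not produce terms of the linear calculus. The saturation argument in Theorem 4.6 is the standard one behind tabular recognition [14].

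### 6.2 Future Work

*Efficiency.* Theorem 1.1 makes no claim about running time. Executed naively, the search in Lemma 4.4 can take exponential time, whereas a compiled DFA recognizes its input in one pass. Lemma 4.3 accepts any decision procedure, so a faster algorithm can be substituted and verified entirely in the non-linear fragment.

*Implementation.* The proofs given here have not been mechanized. A natural next step is to add Lemmas 4.2, 4.3 and 4.5 to the Agda embedding of [1], where they could connect the calculus to existing verified parsers.

## References

[1] S. Schaefer, N. Varner, P. H. Azevedo de Amorim and M. S. New. Intrinsic verification of parsers and formal grammar theory in Dependent Lambek Calculus. *Proc. ACM Program. Lang.* 9 (PLDI), Article 178, 2025. Numbering follows the extended version, arXiv:2504.03995.

[2] T. Coquand and V. Siles. A decision procedure for regular expression equivalence in type theory. *CPP*, 2011.

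[3] C. Doczkal, J.-O. Kaiser and G. Smolka. A constructive theory of regular languages in Coq. *CPP*, 2013.

[4] C. Elliott. Symbolic and automatic differentiation of languages. *Proc. ACM Program. Lang.* 5 (ICFP), 2021.

[5] D. Firsov and T. Uustalu. Certified parsing of regular languages. *CPP*, 2013.

[6] A. Frisch and L. Cardelli. Greedy regular expression matching. *ICALP*, 2004.

[7] F. Henglein and L. Nielsen. Regular expression containment: coinductive axiomatization and computational interpretation. *POPL*, 2011.

[8] J. Lambek. The mathematics of sentence structure. *Amer. Math. Monthly* 65, 1958.

[9] S. Mac Lane. *Categories for the Working Mathematician*, 2nd ed. Springer, 1998.

[10] P.-A. Melliès and N. Zeilberger. Parsing as a lifting problem and the Chomsky–Schützenberger representation theorem. *MFPS*, 2022. arXiv:2212.09060.

[11] M. O. Rabin and D. Scott. Finite automata and their decision problems. *IBM J. Res. Dev.* 3, 1959.

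[12] M. Sulzmann and P. Thiemann. A computational interpretation of context-free expressions. *APLAS*, 2017. arXiv:1708.07366.

[13] K. Thompson. Regular expression search algorithm. *Commun. ACM* 11, 1968.

[14] D. H. Younger. Recognition and parsing of context-free languages in time $n^3$. *Information and Control* 10, 1967.
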